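# On extension of subspaces with the Width Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $\|x\|_2\le S^{-1/2}\|x\|_1$ on the null space of $N$ linear measurements in $\mathbb R^m$. We ask how much of this inequality survives when the measurements are replaced by $n\le N$ of their linear combinations, chosen in the best way. It always survives with $cSn/(N\ln(em/n))$ in place of $S$. For $S\le cN/\ln(em/N)$ this order cannot be improved, provided $\ln(eN/n)\asymp\ln(em/n)$ and $Sn/N\ge\ln^{10}(eN/n)$. In particular, a subspace of codimension $N$ that is optimal in order for the Gel'fand width of $B_1^m$ in $\ell_2$ extends to a chain of subspaces of all smaller codimensions that are optimal up to a factor $C(\ln(em/N))^{1/2}$. This factor is sharp when $m$ is bounded by a fixed power of $N$.

## 1. Introduction

In Compressed Sensing a vector $u\in\mathbb R^m$ is recovered from the data $y=\Phi u$, where $\Phi$ is an $N\times m$ matrix and $N<m$. Suppose that $\Phi$ is already given, and that only $n\le N$ numbers can be stored. We may keep $By$ for any $n\times N$ matrix $B$ adapted to $\Phi$. If $\Phi$ is a good sensing matrix, can $B\Phi$ be made good for its own number of rows? In terms of null spaces, we want to extend $\mathcal N(\Phi)$ to a good subspace of codimension at most $n$.

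The meaning of *good* was settled by Kashin and Temlyakov [KT]. For a nonzero subspace $\Gamma\subset\mathbb R^m$ put
$$S(\Gamma):=\min_{x\in\Gamma\setminus\{0\}}\|x\|_1^2/\|x\|_2^2 .$$
Let $S=S(\mathcal N(\Phi))$, and let $A_\Phi(y)$ minimize $\|v\|_1$ subject to $\Phi v=y$. It is shown in [KT] that $A_\Phi$ recovers exactly all vectors with fewer than $S/4$ nonzero coordinates, and that
$$\|u-A_\Phi(\Phi u)\|_2\le (S/16)^{-1/2}\sigma_{S/16}(u)_1,\qquad u\in\mathbb R^m. \tag{1.1}$$
Here $\sigma_k(u)_1$ is the error of best $k$-term approximation in $\ell_1$. Conversely, if any decoder has $\ell_2$-error at most $k^{-1/2}\|u\|_1$ for all $u$, then $S\ge k$.

Kashin [K] and Garnaev and Gluskin [GG] proved that there are subspaces of codimension at most $n$ with
$$\|x\|_2\le C\,(\ln(em/n)/n)^{1/2}\|x\|_1,\qquad x\in\Gamma. \tag{1.2}$$
This order is optimal whenever the coefficient is less than one. Inequality (1.2) is called in [KT] the Width Property (WP) in codimension $n$. By duality, $S(\Gamma)^{-1/2}$ is the error with which $\Gamma^\perp$ approximates $B_2^m$ in $\ell_\infty$. So a special case of our question asks whether every extremal subspace for the Kolmogorov width $d_N(B_2^m,\ell_\infty)$ contains one for $d_n(B_2^m,\ell_\infty)$. Extremality is understood up to a constant factor.

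Under assumptions stronger than the WP the answer is known to be positive. The Restricted Isometry Property (RIP) of order $k$ survives multiplication by a normalized Gaussian matrix with $Ck\ln(em/k)$ rows (see [BDDW], [RSV]). Raskutti, Wainwright and Yu [RWY] proved a similar result for matrices with bounded columns that satisfy a restricted eigenvalue condition. That condition is close to the robust width property of Cahill and Mixon [CM]. All these assumptions concern the matrix, and not only its null space. Cahill, Chen and Wang [CCW] showed that this distinction is real: a subspace with the null space property need not be the null space of an RIP matrix. We know of no earlier treatment of the extension problem under the width inequality alone.

Our results are as follows. Let $\operatorname{codim}\Gamma\le N$ and $S(\Gamma)\ge S$. Theorem 2.1 gives a chain $\Gamma\subset\Gamma_N\subset\dots\subset\Gamma_1$ with $\operatorname{codim}\Gamma_n\le n$ and
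$$S(\Gamma_n)\ge c\,\frac{Sn}{N\ln(em/n)}. \tag{1.3}$$
For each $1\le S\le cN/\ln(em/N)$, Theorem 2.2 gives such a $\Gamma$ for which every extension $\Gamma'$ of codimension at most $n$ satisfies
$$S(\Gamma')\le C\,\frac{Sn}{N\ln(eN/n)},\qquad\text{provided}\quad \frac{Sn}{N}\ge\ln^{10}\frac{eN}{n}. \tag{1.4}$$
Even exact recovery by $\ell_1$-minimization fails at this sparsity. The two estimates have the same order when $\ln(eN/n)\asymp\ln(em/n)$. We do not determine the exact logarithmic factor outside this range.

Two effects appear in (1.4). First, $S$ decreases in proportion to the number of measurements, however redundant the original measurements were. Second, there is a logarithmic loss, and it affects even the subspaces with the WP. For example, let $n=[m^a]$ and $N=[m^b]$ with fixed $0<a<b<1$. For the worst extremal $N$-dimensional subspace, its best $n$-dimensional subspace approximates $B_2^m$ in $\ell_\infty$ with an error of exact order
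$$n^{-1/2}\ln m,\qquad\text{whereas}\qquad d_n(B_2^m,\ell_\infty)\asymp n^{-1/2}(\ln m)^{1/2}.$$

Estimate (1.3) follows from John's theorem and known facts on random sections. The main work is the logarithm in (1.4). It requires an estimate for all projections of a Gaussian polytope at once, which we prove in Section 3.

## 2. New results

The letters $c,C$ denote positive absolute constants. A Gaussian vector or matrix has independent standard normal entries. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We often use Gaussian concentration (see [V]): an $L$-Lipschitz function $f$ of a Gaussian vector satisfies
$$\mathbb P\{f\le\mathbb Ef-s\}\le e^{-s^2/(2L^2)},\qquad s\ge0. \tag{2.1}$$
For $1\le n\le m$ put
$$\rho(m,n):=(32\ln(64m/n)/n)^{1/2}.$$

The first lemma is a known form of an estimate of Carl and Pajor [CP]. We include a proof, which uses Šidák's inequality in the manner of Gluskin [Gl].

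**Lemma 2.1.** *Let the $m$ columns $\varphi_j$ of $\Phi$ satisfy $\|\varphi_j\|_2\le1$, and let $B$ be a Gaussian matrix with $n\le m$ rows. With probability at least $1-e^{-n/32}$,*
$$\|\Phi x\|_2\le\rho(m,n)\|x\|_1,\qquad x\in\mathcal N(B\Phi). \tag{2.2}$$
*For $n<128$ inequality (2.2) always holds.*

*Proof.* If $n<128$, then $\rho:=\rho(m,n)>1$, and (2.2) is trivial. Let $n\ge128$ and put $t:=(2\ln(64m/n))^{1/2}=\rho\sqrt n/4$.

Šidák's inequality [S] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So the set $\Omega:=\{g:\max_j|\langle g,\varphi_j\rangle|\le t\}$ has measure at least $(1-n/(64m))^m\ge e^{-n/32}$. By (2.1), a Gaussian vector $g$ satisfies $\mathbb E\operatorname{dist}(g,\Omega)\le\sqrt n/4$.

Let $F:=\{v:\|v\|_2=1,\ \rho v\in\Phi B_1^m\}$. If (2.2) fails, then $\mathcal N(B)$ meets $F$. We may assume $F\neq\emptyset$, and then
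$$\mathbb E\max_{v\in F}\langle g,v\rangle\le t/\rho+\mathbb E\operatorname{dist}(g,\Omega)\le\sqrt n/2 .$$
Gordon's inequality [Go] gives
$$\mathbb E\min_{v\in F}\|Bv\|_2\ge\frac n{\sqrt{n+1}}-\mathbb E\max_{v\in F}\langle g,v\rangle\ge\frac{\sqrt n}4 .$$
The minimum is a $1$-Lipschitz function of $B$, so (2.1) completes the proof. ∎

**Lemma 2.2.** *Let $1\le\operatorname{codim}\Gamma\le N<m$ and $S(\Gamma)\ge S$. Then $\Gamma=\mathcal N(\Phi)$ for a matrix $\Phi$ with columns of norm at most one such that*
$$\|x\|_2\le S^{-1/2}\big(\|x\|_1+3\sqrt N\,\|\Phi x\|_2\big),\qquad x\in\mathbb R^m. \tag{2.3}$$

*Proof.* Take $\Phi$ with independent rows and null space $\Gamma$. After row operations, the ellipsoid of least volume containing the vectors $\pm\varphi_j$ is the unit ball. By John's theorem [J] there are weights $w_j\ge0$, vanishing unless $\|\varphi_j\|_2=1$, with $\sum_jw_j\varphi_j\varphi_j^T=I$. In particular, $w_j\le1$ and $\sum_jw_j\le N$.

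Given $x$, put $z_j:=w_j\langle\varphi_j,\Phi x\rangle$. Then
$$\Phi z=\Phi x,\qquad\|z\|_2\le\|\Phi x\|_2,\qquad\|z\|_1\le\sqrt N\,\|\Phi x\|_2 .$$
Since $x-z\in\Gamma$,
$$\|x\|_2\le\|z\|_2+S^{-1/2}(\|x\|_1+\|z\|_1).$$
Any $N+1$ coordinates support a nonzero vector of $\Gamma$. Hence $S\le N+1\le2N$, and (2.3) follows. ∎

**Theorem 2.1.** *Let $\operatorname{codim}\Gamma\le N<m$ and $S(\Gamma)\ge S$. There is a chain $\Gamma\subset\Gamma_N\subset\dots\subset\Gamma_1$ such that $\operatorname{codim}\Gamma_n\le n$ and (1.3) holds for all $1\le n\le N$.*

*Proof.* The case $\Gamma=\mathbb R^m$ is trivial. Otherwise take $\Phi$ from Lemma 2.2. Let $B_n$ consist of the first $n$ rows of one Gaussian matrix, and put $\Gamma_n:=\mathcal N(B_n\Phi)$. Since $\sum_{n\ge128}e^{-n/32}<1$, with positive probability (2.2) holds for all $n$. Then (2.3) gives
$$S(\Gamma_n)\ge S\big(1+3\sqrt N\rho(m,n)\big)^{-2},$$
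which implies (1.3). ∎

We turn to the opposite estimate. Let $G$ be an $R\times r$ matrix of rank $r$ with rows $g_1,\dots,g_R$. For a subspace $V\subset\mathbb R^r$ and $y\in\mathbb R^r$ define
$$\|y\|_V:=\max\{\langle\theta,y\rangle:\theta\in V,\ \|G\theta\|_\infty\le1\}=\min\{\|z\|_1:\ y-G^Tz\in V^\perp\}. \tag{2.4}$$
The equality is linear programming duality. The unit ball of this norm in $V$ is the orthogonal projection of the polytope $\operatorname{conv}\{\pm g_i\}$.

**Proposition 2.1.** *There are absolute constants $D\in\mathbb N$ and $C$ such that a Gaussian $Dr\times r$ matrix $G$ has the following property with probability tending to one as $r\to\infty$.*

*Let $n,k,q$ be positive integers such that either $q=1$ or*
$$ne^{8q}\le r,\qquad 2q^9\le k\le n. \tag{2.5}$$
*Let $V\subset\mathbb R^r$ be any subspace with $\dim V\le n$. Let $\xi$ be any symmetric random vector with finitely many values in $V$ such that*
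$$\|\xi\|_2^2\le n,\qquad\mathbb E\,\xi\xi^T\le I. \tag{2.6}$$
*Then independent copies $\xi_1,\dots,\xi_k$ of $\xi$ satisfy*
$$\mathbb E\|\xi_1+\dots+\xi_k\|_V\le C(kn/q)^{1/2}. \tag{2.7}$$

We prove this in Section 3. Note that $V$ and $\xi$ may depend on $G$.

**Theorem 2.2.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $N<m$ and $1\le S\le c_*N/\ln(em/N)$. For $1\le n\le N$ put*
$$\sigma:=Sn/N,\qquad\Lambda:=\min\{\ln(eN/n),\sigma^{1/10}\},\qquad k:=\lceil C_*\sigma/\Lambda\rceil .$$
*There is a subspace $\Gamma\subset\mathbb R^m$ with $\operatorname{codim}\Gamma\le N$ and $S(\Gamma)\ge S$ such that, for every $n$ and every subspace $\Gamma'\supset\Gamma$ of codimension at most $n$, some $k$-sparse vector $u$ does not minimize the $\ell_1$-norm on $u+\Gamma'$. In particular, $S(\Gamma')\le4k$.*

*Proof.* The constant $c_*$ will be chosen last. Put $r:=[N/(2D+2)]$ and $m_1:=(D+1)r\le N/2$. Since $N\ge1/c_*$, we may assume that $r$ is large and that $r\ge N/(4D+4)$.

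*The construction.* Take independent Gaussian matrices $G$ of size $Dr\times r$ and $H$ of size $r\times r$. With probability tending to one, the following hold:

- $G$ has the property of Proposition 2.1;
- $\|H\|\le3\sqrt r$ (see [V]);
- $\|x\|_2\le\rho\|x\|_1$ on the null space of $(H^T,G^T)$, where $\rho:=\rho(m_1,r)\le CN^{-1/2}$.

The last statement is Lemma 2.1 for $\Phi=I$. Fix such $G$ and $H$, and set
$$\alpha:=\rho\sqrt S\le1,\qquad\Psi:=(\alpha H^T,G^T).$$
If $x=(a,b)\in\mathcal N(\Psi)$, then $(\alpha a,b)$ lies in the null space of $(H^T,G^T)$. Therefore
$$\alpha\|x\|_2\le\|(\alpha a,b)\|_2\le\rho\|x\|_1 ,$$
that is, $S(\mathcal N(\Psi))\ge S$.

For small $c_*$, Lemma 2.1 also gives a subspace $E\subset\mathbb R^{m-m_1}$ with $\operatorname{codim}E\le[N/2]$ and $S(E)\ge S$. Put $\Gamma:=\mathcal N(\Psi)\oplus E$. Then $\operatorname{codim}\Gamma\le N$ and $S(\Gamma)\ge S$.

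*The parameters.* Put $q:=\max\{1,[\Lambda/C_1]\}$, where $C_1:=8+\ln(e(4D+4))$. Then $q\ge\Lambda/(2C_1)$. We will take $C_*\ge1$. For small $c_*$ we have
$$k\le(1+2C_*)S\le r/16 .$$
If $q\ge2$, then $\sigma\ge1$ and $\Lambda\ge C_1q$. In this case, again for small $c_*$,
$$\ln(r/n)\ge8q,\qquad k\ge\sigma^{9/10}\ge\Lambda^9\ge2q^9,\qquad k\le(C_*+1)\sigma\le n .$$
So Proposition 2.1 applies to $n,k,q$.

*The sparse vector.* Given $\Gamma'$, let $\Gamma'':=\{x\in\mathbb R^{m_1}:(x,0)\in\Gamma'\}$. This subspace contains $\mathcal N(\Psi)$ and has codimension at most $n$. Hence $\Gamma''=\Psi^{-1}(V^\perp)$ for some $V\subset\mathbb R^r$ with $\dim V\le n$.

Let $P$ be the orthogonal projection onto $V$, and let $h_j$ be the rows of $H$. Since $\sum_j\|Ph_j\|_2^2\le9rn$, the set $\mathcal I:=\{j:\|Ph_j\|_2^2\le18n\}$ has at least $r/2$ elements. Take $j$ uniformly in $\mathcal I$ and an independent random sign $\varepsilon$. The bound on $\|H\|$ shows that $\xi:=18^{-1/2}\varepsilon Ph_j$ satisfies (2.6).

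With $k$ independent such choices put $a:=\sum_{i=1}^k\varepsilon_ie_{j_i}\in\mathbb R^r$. By (2.7) and Markov's inequality, with probability at least $1/2$,
$$\|H^Ta\|_V\le C(kn/q)^{1/2}. \tag{2.8}$$
The expected number of $i$ for which $j_i$ is repeated is at most $2k^2/r\le k/8$. So $\|a\|_1\ge k/2$ with probability at least $3/4$. Fix $a$ with both properties.

By (2.4) and (2.8) there is $z$ with $\alpha H^Ta-G^Tz\in V^\perp$ and
$$\|z\|_1\le C\alpha(kn/q)^{1/2}\le C_2(k\sigma/\Lambda)^{1/2}\le C_2C_*^{-1/2}k .$$
Here $C_2$ does not depend on $C_*$ or $c_*$. Choose $C_*>\max\{1,4C_2^2\}$. The vectors $u:=(a,0,0)$ and $u':=(0,z,0)$ then satisfy $u-u'\in\Gamma'$ and $\|u'\|_1<\|u\|_1$. Finally, $S(\Gamma')\le4k$ by the exact recovery result of [KT] quoted in the Introduction. ∎

If $\sigma\ge\ln^{10}(eN/n)$, then $\Lambda=\ln(eN/n)$, and we obtain (1.4). At the other extreme, $k=1$ for $n\le cN/S$. For example, take $N=[m/2]$ and a fixed large $S$. For large $m$ we get a matrix $\Phi$ satisfying (1.1) such that, for every $B$ with at most $cm/S$ rows, $A_{B\Phi}$ fails on a $1$-sparse vector. A freely chosen matrix achieves (1.1) with $CS\ln m$ rows.

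**Corollary 2.1.** (i) *Let $\Gamma$ have the WP in codimension $N<m$ with constant $K$. Then it extends to a chain in which each $\Gamma_n$, $n\le N$, has the WP in codimension $n$ with constant $CK(\ln(em/N))^{1/2}$.*

(ii) *Let $c_*^{-1}\ln^{11}(em)\le N<m$. There is a subspace $\Gamma$ that has the WP in codimension $N$ with an absolute constant and has the following property. If $c_*^{-1}\ln^{11}(em)\le n\le N$, then every $\Gamma'\supset\Gamma$ of codimension at most $n$ satisfies*
$$\sup_{x\in\Gamma'\cap B_1^m}\|x\|_2\ge c\left(\frac{\ln(em/N)\,\ln(eN/n)}{n}\right)^{1/2}. \tag{2.9}$$

(iii) *If $N<m\le N^a$ and $N\ge N_0(a)$, then the factor $(\ln(em/N))^{1/2}$ in (i) is sharp up to a constant depending only on $a$.*

*Proof.* Part (i) is Theorem 2.1 with $S=K^{-2}N/\ln(em/N)$.

For (ii) apply Theorem 2.2 with $S=c_*N/\ln(em/N)$. Then $S\ge\sigma\ge\ln^{10}(em)$, and (1.4) gives (2.9).

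For (iii) take $n:=\lceil N(N/m)^{1/(2a)}\rceil\ge\sqrt N$ in (ii). For this $n$,
$$\ln(eN/n)\ge(4a)^{-1}\ln(em/N),\qquad\ln(em/n)\le2\ln(em/N).$$
So the constant in (1.2) for any extension $\Gamma'$ is at least $c(a^{-1}\ln(em/N))^{1/2}$. ∎

## 3. A proof of the estimate for all projections

Let $R=Dr$. For a *fixed* $n$-dimensional $V$, the projection of $\operatorname{conv}\{\pm g_i\}$ contains with high probability a ball of radius $c(\ln(R/n))^{1/2}$ (see [Gl], [LPRT]). This would give (2.7). However, that inclusion does not hold for all $V$, since there are vectors $\theta\ne0$ with $\|G\theta\|_\infty\le C\|\theta\|_2$.

We use nets over all projections, as Mankiewicz and Szarek [MS] do for quotients of random spaces. Lemma 3.1 shows that the rows of $G$ correlate well with every convex set of large Gaussian measure from a prescribed list. Lemma 3.2 produces such a set from a few norming functionals, so that a short list suffices.

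**Lemma 3.1.** *Put $c_0:=1/6400$. There is an absolute constant $D$ with the following property. For each $1\le l\le r$, let $\mathcal X_l$ be a fixed family of at most $e^{2lr}$ closed symmetric convex subsets of $\mathbb R^l$, each of Gaussian measure at least $1/2$. Then, with probability tending to one as $r\to\infty$,*
$$\tfrac12\sqrt R\,\|\theta\|_2\le\|G\theta\|_2\le2\sqrt R\,\|\theta\|_2,\qquad\theta\in\mathbb R^r, \tag{3.1}$$
*and for all $l$, all $X\in\mathcal X_l$ and all linear isometries $U:\mathbb R^l\to\mathbb R^r$,*
$$\frac1R\sum_{i=1}^R\sup_{y\in X}\langle g_i,Uy\rangle\ge c_0l. \tag{3.2}$$

*Proof.* For $D\ge16$, (3.1) is the standard estimate of the singular values of a Gaussian matrix (see [V]).

Put $X':=X\cap2\sqrt l\,B_2^l$, and let $f_U(G)$ be the left side of (3.2) with $X'$ in place of $X$. A Gaussian vector $\zeta\in\mathbb R^l$ satisfies
$$\mathbb P\{\|\zeta\|_2^2>4l\}\le1/4,\qquad\mathbb P\{\|\zeta\|_2^2<l/200\}\le(e/200)^{l/2}\le1/8 .$$
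Since $0\in X'$, it follows that
$$\mathbb Ef_U\ge\mathbb E\|\zeta\|_2^2\mathbf 1_{X'}(\zeta)\ge l/1600=4c_0l .$$
The function $f_U$ is $2(l/R)^{1/2}$-Lipschitz in the Hilbert–Schmidt norm. By (2.1),
$$\mathbb P\{f_U<2c_0l\}\le e^{-c_0^2lR/2}.$$

The set of isometries contains a $(c_0/4)$-net in the operator norm with at most $(1+8/c_0)^{lr}$ elements. Under (3.1),
$$|f_U-f_{U'}|\le2(l/R)^{1/2}\|G(U-U')\|_{HS}\le4l\|U-U'\| .$$
So it suffices to have $f_U\ge2c_0l$ on the nets. Choose $D$ with $c_0^2D/2\ge3+\ln(1+8/c_0)$. The total probability of failure on the nets is then at most $\sum_le^{-lr}$. ∎

The next lemma combines an exponential change of measure with Maurey's empirical method. The near linearity behind it is related to a theorem of Hall and Li [HL]. We use the following form of Bessel's inequality. If $\mathbb E\psi\psi^T\le I$, then for any random vector $\theta$,
$$\|\mathbb E\,\theta\psi^T\|_{HS}^2\le\mathbb E\|\theta\|_2^2. \tag{3.3}$$

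**Lemma 3.2.** *Let $\xi$ be a symmetric random vector with finitely many values in $\mathbb R^n$ that satisfies (2.6). Let $q\ge1$ and $2q^9\le k\le n$, and put $\psi:=k^{-1/2}(\xi_1+\dots+\xi_k)$. Let $\theta=\theta(\psi)\in\mathbb R^n$ satisfy $\|\theta\|_2\le2$, and put*
$$T:=\mathbb E\,\theta\psi^T,\qquad J:=\lceil ne^{2q}\rceil .$$
*Let $Q$ be an orthogonal projection of rank $l\ge n/q$. Then there is an $n\times J$ matrix $M_0$, whose columns are values of $\theta$, with the following property. For a Gaussian vector $\zeta\in\mathbb R^n$, with probability at least $1/2$ there is $\lambda\in\mathbb R^J$ such that*
$$\|\lambda\|_1\le6,\qquad\|\lambda\|_2\le2n^{-1/2},\qquad\|M_0\lambda-(q/l)^{1/2}TQ\zeta\|_2\le20n^{-1/2}. \tag{3.4}$$

*Proof.* For $b\in\mathbb R^n$ put $\omega_b:=e^{-\|b\|_2^2/2}\sinh\langle b,\zeta\rangle$. Direct Gaussian integration gives
$$\mathbb E_\zeta|\omega_b|\le1,\qquad\mathbb E_\zeta\,\omega_b\omega_{b'}=\sinh\langle b,b'\rangle,\qquad\mathbb E_\zeta\,\omega_b\langle b',\zeta\rangle=\langle b,b'\rangle. \tag{3.5}$$
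Let $\eta:=(q/l)^{1/2}Q\psi$, and let $\mathcal E$ be the event $\|\eta\|_2^2\le2q$. Then
$$\mathbb E_\psi\,\theta\mathbf 1_{\mathcal E}\omega_\eta-(q/l)^{1/2}TQ\zeta=Y_1-Y_2,$$
where
$$Y_1:=\mathbb E_\psi\,\theta\mathbf 1_{\mathcal E}(\omega_\eta-\langle\eta,\zeta\rangle),\qquad Y_2:=\mathbb E_\psi\,\theta\mathbf 1_{\mathcal E^c}\langle\eta,\zeta\rangle .$$

*Estimate of $Y_1$.* Put $\chi(t):=\sinh t-t$. Write $\|Y_1\|_2^2$ as an expectation over two independent copies of $\psi$ and use (3.5). This gives
$$\mathbb E_\zeta\|Y_1\|_2^2\le4\max_{\|b\|_2^2\le2q}\mathbb E_\psi|\chi(\langle\eta,b\rangle)| .$$
For such $b$, the variable $t:=\langle\eta,b\rangle$ is a sum of $k$ independent symmetric terms $t_i$. By (2.6),
$$|t_i|\le\beta,\qquad\mathbb Et_i^2\le\beta^2/n,\qquad\text{where}\quad\beta:=q\Big(\frac{2n}{lk}\Big)^{1/2}\le q^{-3}\le1 .$$
Since $\cosh s\le1+s^2$ for $|s|\le1$,
$$\mathbb E\cosh(t/\beta)=\prod_i\mathbb E\cosh(t_i/\beta)\le(1+1/n)^k\le1+2k/n .$$
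The Taylor series of $\chi$ starts with the cubic term, and $\chi(s)\le\cosh s-1$ for $s\ge0$. Hence
$$|\chi(t)|\le\beta^3\chi(|t|/\beta)\le\beta^3(\cosh(t/\beta)-1).$$
Therefore $\mathbb E|\chi(t)|\le2\beta^3k/n=4\beta q^2/l\le4/n$, and
$$\mathbb E_\zeta\|Y_1\|_2^2\le16/n. \tag{3.6}$$

*Estimate of $Y_2$.* The terms in the expansion
$$\|Q\psi\|_2^2=\frac1k\sum_i\|Q\xi_i\|_2^2+\frac2k\sum_{i<i'}\langle Q\xi_i,Q\xi_{i'}\rangle$$
are uncorrelated. By (2.6), this variable has mean at most $l$ and variance at most $nl/k+2l\le3nl/k$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le3q/k$. By (3.3),
$$\mathbb E_\zeta\|Y_2\|_2^2\le4(q/l)\,\mathbb P(\mathcal E^c)\le12q^3/(nk)\le6/n. \tag{3.7}$$

*Sampling.* Take $J$ independent copies of $\psi$, with the corresponding $\theta_j,\eta_j,\mathcal E_j$. Let $M_0$ have the columns $\theta_j$, and put $\lambda_j:=J^{-1}\mathbf 1_{\mathcal E_j}\omega_{\eta_j}$. Average over both the sample and $\zeta$. By (3.5),
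$$\mathbb E\|\lambda\|_1\le1,\qquad\mathbb E\|\lambda\|_2^2\le J^{-1}\sinh(2q)\le1/(2n),$$
and
$$\mathbb E\|M_0\lambda-\mathbb E_\psi\theta\mathbf 1_{\mathcal E}\omega_\eta\|_2^2\le4J^{-1}\sinh(2q)\le2/n .$$
Together with (3.6) and (3.7), this shows that the last norm in (3.4) has second moment at most $64/n$. The three inequalities in (3.4) thus fail with probabilities at most $1/6$, $1/8$ and $4/25$. Their sum is less than $1/2$, so by Fubini's theorem we can fix a suitable sample. ∎

*Proof of Proposition 2.1.* We first define the families $\mathcal X_l$. They will not depend on $G$.

Let $ne^{8q}\le r$ and $J=\lceil ne^{2q}\rceil$. Denote by $\mathcal M(n,q)$ the set of $n\times J$ matrices with entries in $J^{-1/2}\mathbb Z$ and Hilbert–Schmidt norm at most $3\sqrt J$. Its cardinality is at most the volume of a ball of radius $4J$ in $\mathbb R^{nJ}$. Hence
$$|\mathcal M(n,q)|\le(32\pi eJ/n)^{nJ/2}\le e^{3J^2}\le e^{nr/q}. \tag{3.8}$$
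The last step uses $3J^2\le12n^2e^{4q}\le12nre^{-4q}$.

For every $n\times J$ matrix $M_0$ with columns of norm at most $2$ there is $M\in\mathcal M(n,q)$ with
$$\|M-M_0\|\le C_3. \tag{3.9}$$
To see this, round the entries to neighboring grid points independently and without bias. The result belongs to $\mathcal M(n,q)$. An $n\times J$ matrix with independent mean zero entries bounded by $J^{-1/2}$ has expected norm at most $CJ^{-1/2}(\sqrt n+\sqrt J)$ (see [V]). This proves (3.9).

Put $C_4:=20+2C_3$ and $K:=(7+4C_4)/c_0$. For $M\in\mathcal M(n,q)$ and $n/q\le l\le n$ define the closed symmetric convex sets
$$W(M):=\{M\lambda+v:\ \|\lambda\|_1\le6,\ \|\lambda\|_2\le2n^{-1/2},\ \|v\|_2\le C_4n^{-1/2}\}\subset\mathbb R^n,$$
$$X(M,l):=\{y\in\mathbb R^l:\ (K/l)(y,0)\in W(M)\}.$$
Let $\mathcal X_l$ consist of those sets $X(M,l)$, over all admissible $n,q,M$, that have Gaussian measure at least $1/2$. There are at most $r$ pairs $(n,q)$, so (3.8) gives $|\mathcal X_l|\le re^{lr}\le e^{2lr}$. We show that every $G$ satisfying the conclusion of Lemma 3.1 has the required property.

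Let $V$ and $\xi$ be given, and put $\psi:=k^{-1/2}(\xi_1+\dots+\xi_k)$. By (3.1), $\|G\theta\|_\infty\le1$ implies $\|\theta\|_2\le2$. So $\mathbb E\|\psi\|_V\le2\mathbb E\|\psi\|_2\le2\sqrt n$, which settles the case $q=1$.

Now assume (2.5). Enlarging $V$ can only increase $\|\cdot\|_V$, so we may assume $\dim V=n$. Let $\theta(\psi)\in V$ attain the maximum in (2.4) for $y=\psi$. Let $s_1\ge\dots\ge s_n$ be the singular values of the operator $T:=\mathbb E\,\theta\psi^T$ on $V$. Using (3.3), we have
$$\mathbb E\|\psi\|_V=\operatorname{tr}T\le\sum_ls_l,\qquad\sum_ls_l^2\le4. \tag{3.10}$$
We claim that
$$s_l<K(ql)^{-1/2},\qquad n/q\le l\le n. \tag{3.11}$$

Suppose that (3.11) fails for some $l$. Identify $V$ with $\mathbb R^n$ by means of the left singular vectors of $T$. Let $Q$ project onto the span of the first $l$ right singular vectors. Take $M_0$ from Lemma 3.2 and $M$ from (3.9). Then
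$$\mathbb P\{(q/l)^{1/2}TQ\zeta\in W(M)\}\ge1/2 .$$
This random vector is centered and normally distributed in the span of the first $l$ coordinates. Its covariance there is at least $(K/l)^2I$. By Anderson's inequality [A], decreasing the covariance of a centered normal vector does not decrease the probability of a symmetric convex set. Thus $X(M,l)$ has Gaussian measure at least $1/2$, and so it belongs to $\mathcal X_l$.

Let $U:\mathbb R^l\to V\subset\mathbb R^r$ be the embedding onto these $l$ coordinates, and let $P$ be the orthogonal projection onto $V$. By (3.9), for $y\in X(M,l)$ we can write
$$(K/l)\,Uy=M_0\lambda+v,\qquad\|\lambda\|_1\le6,\quad v\in V,\quad\|v\|_2\le2C_4n^{-1/2}.$$
Each column $\theta_j$ of $M_0$ satisfies $|\langle g_i,\theta_j\rangle|\le1$ for all $i$. Therefore
$$\frac Kl\sup_{y\in X(M,l)}\langle g_i,Uy\rangle\le6+2C_4n^{-1/2}\|Pg_i\|_2 .$$
By (3.1), $R^{-1}\sum_i\|Pg_i\|_2\le R^{-1/2}\|GP\|_{HS}\le2\sqrt n$. Averaging over $i$ and using (3.2), we get $Kc_0\le6+4C_4$. This contradicts the choice of $K$ and proves (3.11).

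Finally, (3.10) and (3.11) give
$$\mathbb E\|\psi\|_V\le\sum_{l<n/q}s_l+Kq^{-1/2}\sum_{l\le n}l^{-1/2}\le(2+2K)(n/q)^{1/2},$$
which is (2.7). ∎

## References

[A] T.W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proc. Amer. Math. Soc. **6** (1955), 170–176.

[BDDW] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. **28** (2008), 253–263.

[CCW] J. Cahill, X. Chen, and R. Wang, *The gap between the null space property and the restricted isometry property*, Linear Algebra Appl. **501** (2016), 363–375.

[CM] J. Cahill and D.G. Mixon, *Robust width: a characterization of uniformly stable and robust compressed sensing*, arXiv:1408.4409.

[CP] B. Carl and A. Pajor, *Gelfand numbers of operators with values in a Hilbert space*, Invent. Math. **94** (1988), 479–504.

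[GG] A. Garnaev and E. Gluskin, *The widths of a Euclidean ball*, Soviet Math. Dokl. **30** (1984), 200–204.

[Gl] E. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR Sb. **64** (1989), 85–96.

[Go] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. **1317** (1988), 84–106.

[HL] P. Hall and K.-C. Li, *On almost linearity of low dimensional projections from high dimensional data*, Ann. Statist. **21** (1993), 867–889.

[J] F. John, *Extremum problems with inequalities as subsidiary conditions*, Studies and Essays Presented to R. Courant, Interscience, 1948, 187–204.

[K] B.S. Kashin, *Widths of certain finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR, Ser. Mat. **41** (1977), 334–351.

[KT] B.S. Kashin and V.N. Temlyakov, *A remark on compressed sensing*, Math. Notes **82** (2007), 748–755.

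[LPRT] A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, *Smallest singular value of random matrices and geometry of random polytopes*, Adv. Math. **195** (2005), 491–523.

[MS] P. Mankiewicz and S.J. Szarek, *Random Banach spaces. The limitations of the method*, arXiv:math/9305203.

[RSV] H. Rauhut, K. Schnass, and P. Vandergheynst, *Compressed sensing and redundant dictionaries*, IEEE Trans. Inform. Theory **54** (2008), 2210–2219.

[RWY] G. Raskutti, M.J. Wainwright, and B. Yu, *Restricted eigenvalue properties for correlated Gaussian designs*, J. Mach. Learn. Res. **11** (2010), 2241–2259.

[S] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc. **62** (1967), 626–633.

[V] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
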